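# Superposition Geometry Is Inherited from Initialization in the Quadratic Toy Model

Claude

*Autonomous unpublished manuscript*

## Abstract

In the quadratic toy model of Scherlis et al., the loss fixes the capacity of each feature but does not fix which features interfere. Equally good networks can have many small blocks or one large block. We ask which one training selects, and answer exactly for gradient flow. For heavy-tailed inputs, training minimizes the loss subject to one extra rule: no set of features receives more capacity than the dimension it spanned at initialization. The geometry is then an entropy projection of the initial weights. From a Gaussian start, the superposed block is obtained by weighting each initial embedding by $\sqrt{C_i/(1-C_i)}$, where $C_i$ is its capacity, and whitening. For a block of dimension $d$, whose normalized Gram matrix has squared norm $d$, this formula has mean squared error at most $3\log d+7$. With equal capacities the error is below $2$ at every size. It follows that large trained networks have no small blocks, even approximately, and no sparse neurons in any basis.

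## 1 Introduction

A neuron that mixes two features is much easier to interpret than one that mixes a thousand. Elhage et al. [EHO+22] found that toy autoencoders often arrange their features in small, mutually orthogonal groups. Scherlis et al. [SSJ+22] studied a one-layer model with quadratic activations. They computed the optimal *capacity*, or fraction of a dimension, for each feature, and showed that a matrix using all available capacity splits into orthogonal blocks. In their model the superposed features always formed one large block.

They explained why small blocks bring this model no advantage. Often, however, small blocks bring no disadvantage either. With six equally important sparse features and three neurons, giving each neuron its own pair of features attains the minimum loss. So the loss alone does not account for the large block. This raises our question: **among all the optimal networks, which one does training find?**

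We first determine the capacities reached from an arbitrary initialization (Section 2), and then the Gram matrix and its blocks (Section 3). Our main quantitative results concern Gaussian initialization (Section 4). We give a closed form for the trained network, with an error bound valid for all importances and all sizes, and use it to rule out approximate blocks and sparse neurons. We also bound the training time.

Earlier work on superposition shows that initialization can cause polysemanticity even when neurons are plentiful [LTS+23], and analyzes networks assumed to saturate capacity [IOR+26]. Gradient flow for quadratic networks is understood for Gaussian inputs [YHM94, MBB23], where superposition brings no benefit. Martin, Bach and Biroli note that a nonzero fourth cumulant gives a flow outside their analysis. That is the flow studied here.

The closest mathematics comes from frame theory. Related flows act by linear maps and column rescalings [KLLR17], and take generic frames to global minima [MNSV21, CNS25]. For kurtosis above 3 our loss is, up to a constant, the squared norm of a moment map, and general theory says that the limit depends only on the initial orbit [Kir84, GRS21]. We take the orbit idea from these works, and do not regard generic convergence or orbit invariance as new. Rescaling a frame to prescribed norms and its variational description are also classical [Tyl87, Bar98, For02]. Sections 2 and 3 add an explicit limit for every initialization and every kurtosis, including cases where features vanish or blocks split off.

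Rescalings of *random* frames have been analyzed for equal norms, either in a proportional limit [ZCS14] or when the number of vectors exceeds the dimension by a large factor [KLR19, FM20, LR25]. Those works bound the rescaling matrices. Theorem 3 bounds the motion of the row space. It allows arbitrary norms and any number of vectors, and for equal norms it is dimension-free.

## 2 Capacity and Training

### 2.1 Definitions

There are $N$ features and $D<N$ neurons. The matrix $W\in\mathbb R^{D\times N}$ has columns $w_i$, and we set $n_i=\|w_i\|^2$, $G=W^\top W$ and $S=WW^\top$. For a set $A$ of features, $W_A$ is the corresponding submatrix, and $a(A)=\sum_{i\in A}a_i$ for any vector $a$. Logarithms are natural.

Following [SSJ+22], the capacity of feature $i$ is
$$C_i=\frac{n_i^2}{\sum_j (w_i\cdot w_j)^2},$$
with $C_i=0$ if $w_i=0$. They prove $\sum_iC_i\le D$, and call $W$ *efficient* when equality holds. By a *block* we mean a connected component of the graph that joins represented features $i,j$ when $w_i\cdot w_j\ne0$.

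The model fits $\sum_iv_ix_i^2$ by $\|Wx\|^2$ plus a bias, where the importances $v_i$ are positive. The inputs are independent, with mean 0, variance 1 and kurtosis $k_i>1$. We allow the kurtosis to vary by feature. With the optimal bias, the expected squared error is
$$L(W)=\sum_i(k_i-1)(n_i-v_i)^2+2\sum_{i\ne j}(w_i\cdot w_j)^2 .$$
Put $\gamma_i=(k_i-3)/2$ and $b_i=(1+\gamma_i)v_i$. Then
$$L(W)=L(0)+2\|S\|_F^2+2\sum_i(\gamma_in_i^2-2b_in_i).\tag{1}$$
Since $\|S\|_F^2=\sum_{w_i\neq0}n_i^2/C_i$, minimizing over each length gives $L(W)\ge\ell(C)$, where
$$\ell(C)=L(0)-2\sum_i\frac{b_i^2C_i}{1+\gamma_iC_i},\qquad -\frac{\partial\ell}{\partial C_i}=2r_i^2,\qquad r_i=\frac{b_i}{1+\gamma_iC_i}.\tag{2}$$
Equality holds when $n_i=r_iC_i$. The function $\ell$ is convex if all $k_i\ge3$, and strictly convex if all $k_i>3$. Its minimizer subject to $0\le C_i\le1$ and $\sum_iC_i\le D$ is the allocation of [SSJ+22].

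### 2.2 Gradient flow

With a convenient unit of time, gradient flow is
$$\dot W=-\tfrac1{16}\nabla L=\tfrac12(WY-SW),\qquad Y=\operatorname{diag}(y_i),\quad y_i=b_i-\gamma_in_i.\tag{3}$$
Define $\theta_i(t)=\int_0^ty_i$, and let $M$ solve $\dot M=-\frac12SM$ with $M(0)=I$. Then
$$W(t)=M(t)\,W_0\,\operatorname{diag}(e^{\theta_i(t)/2}),\qquad \det M(t)>0,\tag{4}$$
because both sides solve the same linear equation. We assume $W_0$ has rank $D$. Otherwise the flow stays in the span of its columns and we can work there.

### 2.3 Learned capacity allocation

Let $\rho(A)$ be the rank of $(W_0)_A$. By (4), these ranks are constant at finite times. They can drop in the limit, but they still constrain the result. Define
$$\mathcal K=\{C\in[0,\infty)^N:\ C(A)\le\rho(A)\text{ for every set }A\}.$$

**Theorem 1.** *From every $W_0$ the flow converges to an efficient matrix $W_\infty$. Its capacity vector $C$ lies in $\mathcal K$, its lengths are $n_i=r_iC_i$, and*
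$$\nabla\ell(C)\cdot(C'-C)\ge0\quad\text{for all }C'\in\mathcal K.$$
*In particular, $C$ minimizes $\ell$ on $\mathcal K$ if all $k_i\ge3$, and is the unique minimizer if all $k_i>3$.*

Appendix A gives the proof. As an example, take six identical sparse features and three neurons. Start three features on a common line and the others generically. The first three end with capacity $1/3$ each, and the others with $2/3$ each.

## 3 Geometry of trained matrices

### 3.1 Volume distributions

A matrix $W$ of rank $D$ defines a probability distribution on $D$-element sets of features, and a projection onto its row space:
$$\mu_W(B)=\frac{\det(W_B)^2}{\det S},\qquad P_W=W^\top S^{-1}W.$$
This distribution is determinantal [Lyo03]. It includes feature $i$ with probability $(P_W)_{ii}$, and the indicators of distinct features $i,j$ have covariance $-(P_W)_{ij}^2$. We call the inclusion probabilities its *marginals*. They are the alternative capacities of [SSJ+22, Appendix G]. We abbreviate $\mu_{W(t)}$ to $\mu_t$, and write $\mathrm{KL}$ for relative entropy.

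### 3.2 General initialization

Let $C$ be the allocation in Theorem 1. Call a set $A$ *tight* if $C(A)=\rho(A)$.

**Theorem 2.** *For every initialization:*

*(a) $\mu_\infty$ is the unique minimizer of $\mathrm{KL}(\mu\|\mu_0)$ among distributions on $D$-sets with marginals $C$.*

*(b) $W_\infty=U\operatorname{diag}(\sqrt{r_i})$, where $UU^\top=I$ and*
$$\det U_B=\operatorname{sign}\big(\det (W_0)_B\big)\sqrt{\mu_\infty(B)}.$$
*These conditions determine $W_\infty$ up to a rotation of the neurons.*

*(c) Two represented features lie in different blocks if and only if some tight set contains exactly one of them.*

Appendix B proves this and the following corollary.

### 3.3 Generic initialization

Call $W_0$ *generic* if every $D$ of its columns are independent. Let $F=\{i:C_i=1\}$ be the fully represented features and $T=\{i:0<C_i<1\}$ the superposed ones. Put $d=C(T)=D-|F|$.

**Corollary.** *Suppose all $k_i>3$.*

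*(a) The trained Gram matrix is unchanged if $W_0$ is replaced by $MW_0\Lambda$, with $M$ invertible and $\Lambda$ positive diagonal.*

*(b) If $W_0$ is generic, then $W_\infty$ minimizes $L$. If also $T\ne\emptyset$, then $T$ is one block, $r_i$ has a common value $\lambda$ on $T$, and any $d$ of its embeddings form a basis of its span.*

By (a), the scale of the initialization is irrelevant. So is any finite period of pretraining with other importances or kurtoses, since pretraining also has the form (4).

By (b), in any basis, a neuron that responds to one superposed feature responds to at least $|T|-d+1$ of them. No block of this size and dimension is worse, because some direction in its span is always orthogonal to $d-1$ of its embeddings.

### 3.4 Four features in two dimensions

Take four identical sparse features, two neurons and a generic start. Number the features in the cyclic order of their initial lines, which training preserves. At an optimum $S$ is scalar, so the unit vectors at twice the four angles sum to zero. They must cancel in pairs, which gives $w_1\perp w_3$ and $w_2\perp w_4$.

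The loss leaves the angle $\varphi$ from line 1 to line 2 free. Training selects
$$\tan^2\varphi=\left|\frac{[12][34]}{[14][23]}\right|,\qquad [ij]=\det\big(w_i(0),w_j(0)\big),$$
because (4) preserves this ratio. The two-block optima, $\varphi=0$ and $\varphi=\pi/2$, are never reached from a generic start.

## 4 Random initialization

### 4.1 A closed form

In Sections 4.1 and 4.2, all $k_i>3$, the set $T$ is nonempty, and $W_0$ has i.i.d. centered Gaussian entries. Then $C$ is the nonrandom optimal allocation. The geometry left undetermined by $C$ is the rank-$d$ projection
$$P=\lambda^{-1}(G_\infty)_{TT}.$$

Project the initial embeddings of $T$ onto the orthogonal complement of those of $F$. In orthonormal coordinates this gives a $d\times|T|$ matrix $H$. Define
$$\widehat P=Z^{1/2}H^\top(HZH^\top)^{-1}HZ^{1/2},\qquad Z=\operatorname{diag}\Big(\frac{C_i}{1-C_i}\Big)_{i\in T}.$$
This is the Gram matrix obtained by rescaling the columns of $H$ and whitening. Every set drawn from $\mu_\infty$ consists of $F$ and $d$ elements of $T$, so we regard $\mu_\infty$ as a distribution on $d$-subsets of $T$.

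**Theorem 3.** *(a) For all sizes and importances,*
$$\mathbb E\|P-\widehat P\|_F^2\le3\log d+7.$$

*(b) If the superposed features have equal capacities, then $\widehat P=P_H$ and*
$$\mathbb E\|P-P_H\|_F^2\ \le\ \mathbb E\big[\mathrm{KL}(\mu_\infty\|\mu_H)+\mathrm{KL}(\mu_H\|\mu_\infty)\big]\ =\ 2-\frac2{|T|}.$$

Appendix C gives the proof. These errors should be compared with the total interference
$$\Sigma=\sum_{i\ne j}P_{ij}^2=\sum_{i\in T}C_i(1-C_i).$$
By sign symmetry $\mathbb EP$ is diagonal, so two independent training runs differ by $2\Sigma$ in mean squared norm. With $2D$ identical features this equals $D$. Yet each run ends within mean squared distance 2 of its own whitened initialization.

### 4.2 Approximate blocks and sparse neurons

A single block could still be easy to interpret if it consisted of small groups joined by tiny weights. The next theorem excludes this. Let $\phi_m$ be the largest fraction of $\Sigma$ that falls within groups, over all partitions of $T$ into groups of at most $m$ features. The partition may depend on the trained weights.

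**Theorem 4.** *(a) For every $m\geq1$,*
$$\mathbb E\,\phi_m^2\le\frac{3m(5\log d+8)}{\Sigma}.$$

*(b) Fix $c<1$ and $\varepsilon>0$. Consider models with $C_i\le c$ on $T$ and $d\to\infty$. Let $1\le m\le|T|$ satisfy $m\log(e|T|/m)=o(d)$. With probability tending to one, every matrix $W'$ with $W'^\top W'=G_\infty$ has the following property. Keeping any $m$ entries in each row of $W'_T$ retains at most a fraction $c+\varepsilon$ of $\|W'_T\|_F^2$.*

Appendix D gives the proof. The matrix $W'$ may have any number of rows. Thus (b) covers every rotation of the neurons, and every wider network of the same architecture that computes the same function.

For example, take $N=10D$ identical features. One optimum assigns ten features to each neuron. In the trained optimum, groups of size $o(D/\log D)$ contain a vanishing share of the interference. In every basis, keeping $o(D)$ weights per neuron retains at most $1/10+o(1)$ of the squared weight.

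### 4.3 Training time

**Theorem 5.** *Suppose all $k_i\ge3$ and $W_0$ has independent $\mathcal N(0,\alpha/D)$ entries. For every $t>0$,*
$$\mathbb E\,L(W(t))-\min L\le\frac4t\sum_i\Big(\alpha+v_i\log^+\frac{4v_i}{\alpha}\Big),$$
*where $\log^+=\max(\log,0)$.*

The bound per feature does not depend on the dimensions, the kurtoses or the distance to a phase boundary. Appendix E proves it, and shows that the order $1/t$ is optimal for a bound this uniform.

## 5 Conclusions

In the quadratic model with heavy-tailed inputs and a generic start, the loss decides how much capacity each feature receives, and the initialization decides which features interfere. This accounts for the large block reported in [SSJ+22], even when small blocks are equally good. Under gradient flow, neither a curriculum nor a change of initialization scale removes it. Exact small blocks of superposed features require linear dependencies among the initial embeddings.

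Our results concern gradient flow on the expected loss. Finite steps, minibatch noise, adaptive optimizers and other activations need not preserve (4), and we prove nothing about them. We also do not know whether the logarithm in Theorem 3(a) is necessary.

## A Proof of the capacity allocation

Call a $D$-set $B$ a *basis* if $\det(W_0)_B\ne0$. By Edmonds' theorem [Edm70], $\mathcal K$ is the convex hull of the indicators of the linearly independent sets of columns of $W_0$. So its points of total capacity $D$ are exactly the marginals of distributions on bases. We use the following standard fact.

**Lemma 1.** *Let $r_i>0$ and $A_u=\{i:r_i>u\}$. The maximum of $r\cdot C$ on $\mathcal K$ is attained at a basis. A point $C\in\mathcal K$ is a maximizer if and only if $C(A_u)=\rho(A_u)$ for all $u\ge0$. Hence $(r_i)$ and $(r_i^2)$ have the same maximizers.*

*Proof.* We have $r\cdot C=\int_0^\infty C(A_u)\,du\le\int_0^\infty\rho(A_u)\,du$. A basis chosen greedily in decreasing order of $r_i$ attains equality. Squaring the $r_i$ does not change the family of sets $A_u$. ∎

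**Convergence.** The loss is a polynomial with bounded sublevel sets. A bounded gradient trajectory of an analytic function converges to a critical point [Loj84]. So $W_\infty$ exists, and there $Sw_i=y_iw_i$.

If $w_i\ne0$, then $y_in_i=w_i^\top Sw_i=n_i^2/C_i$, so $n_i=y_iC_i$. Substituting in $y_i=b_i-\gamma_in_i$ gives $y_i=r_i$. If $w_i=0$, then $y_i=b_i=r_i$. In both cases $n_i=r_iC_i$ and $y_i(t)\to r_i>0$.

**Efficiency.** By (4), $S(t)$ is invertible at finite times, and by (3), $\dot S=WYW^\top-S^2$. For large $t$ we have $Y\succeq\eta I$ for some fixed $\eta>0$, and hence
$$\tfrac{d}{dt}\operatorname{tr}S^{-1}\le D-\eta\operatorname{tr}S^{-1}.$$
So $\operatorname{tr}S^{-1}$ stays bounded and $S_\infty$ is invertible. The matrix $U=S_\infty^{-1/2}W_\infty$ has orthonormal rows, and its columns are $w_i/\sqrt{r_i}$. Thus $P_{W_\infty}=U^\top U$ has diagonal $C$. It follows that $\sum_iC_i=D$, and that $\mu_t$ converges to $\mu_\infty$, which has marginals $C$.

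**Stationarity.** By (4),
$$\mu_t(B)=\mu_0(B)\,e^{\theta(B)}/\zeta_t\tag{5}$$
for a normalizer $\zeta_t$. Also $\theta(t)/t\to r$. If $B,B'$ are bases with $r(B)<r(B')$, then $\mu_t(B)/\mu_t(B')\to0$. So $\mu_\infty$ is supported on bases maximizing $r(B)$. Its marginal vector $C$ therefore lies in $\mathcal K$ and maximizes the linear function with coefficients $r_i$. By Lemma 1 it also maximizes the one with coefficients $r_i^2$. By (2), this is the inequality in Theorem 1. ∎

**Training the bias.** If the bias $\beta$ is trained too, the loss gains the term $(\beta+\sum_i(n_i-v_i))^2$. Sublevel sets remain bounded. In (3), every $y_i$ is shifted by a common quantity that vanishes at the limit. The proofs of Theorems 1 and 2 are unchanged, so Theorems 1–4 also hold in that setting.

## B Proof of the geometry

**Theorem 2(a).** We use the Pythagorean argument for entropy projections [Csi75]. Let $\mu$ have marginals $C$. We may assume it is supported on bases, since otherwise $\mathrm{KL}(\mu\|\mu_0)=\infty$. By (5),
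$$\mathrm{KL}(\mu\|\mu_0)-\mathrm{KL}(\mu\|\mu_t)=\theta\cdot C-\log\zeta_t.$$
The same identity holds for $\mu_\infty$. Subtracting and letting $t\to\infty$ gives
$$\mathrm{KL}(\mu\|\mu_0)=\mathrm{KL}(\mu\|\mu_\infty)+\mathrm{KL}(\mu_\infty\|\mu_0).$$
This proves (a). Since the left side is finite, it also shows that
$$\operatorname{supp}\mu\subseteq\operatorname{supp}\mu_\infty\quad\text{for every distribution $\mu$ on bases with marginals }C.\tag{6}$$

**Theorem 2(b).** Take $U$ from Appendix A. Its squared maximal minors are $\mu_\infty(B)$. By (4), a minor that is nonzero in the limit has its initial sign. Maximal minors determine the oriented row space, and so determine $U$ up to rotation.

**Theorem 2(c).** Write $Q=U^\top U$, so that $w_i\cdot w_j=\sqrt{r_ir_j}\,Q_{ij}$. Under $\mu_\infty$,
$$\operatorname{Var}|B\cap A|=\sum_{i\in A}Q_{ii}-\sum_{i,j\in A}Q_{ij}^2=\sum_{i\in A,\ j\notin A}Q_{ij}^2.\tag{7}$$
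If $A$ is tight, then $|B\cap A|$ is at most $\rho(A)$ and has mean $\rho(A)$. So (7) vanishes, and no block meets both $A$ and its complement.

Conversely, suppose no tight set separates the represented features $i,j$. For small $\eta>0$, both vectors $C\pm\eta(e_i-e_j)$ lie in $\mathcal K$. They are the marginals of distributions $\mu^\pm$ on bases. Applying (6) to their average shows that both are supported in $\operatorname{supp}\mu_\infty$. Let $A$ be the block of $i$. By (7), $|B\cap A|$ is constant on that support, so it has the same mean under $\mu^+$ and $\mu^-$. This forces $j\in A$. ∎

**Corollary (a).** The replacement preserves $\mathcal K$, and hence $C$. It changes $\mathrm{KL}(\mu\|\mu_0)$ by the same constant for every $\mu$ with marginals $C$. It changes the signs of all maximal minors by a common factor. Now apply Theorem 2(a,b).

**Corollary (b).** For generic $W_0$ we have $\rho(A)=\min(|A|,D)$. Then $\mathcal K$ contains the capacity vector of every matrix, so $L(W_\infty)=\min_{\mathcal K}\ell=\min L$. A tight set either lies in $F$ or contains $F\cup T$, so $T$ is one block. Eigenvectors of $S_\infty$ with different eigenvalues are orthogonal, so $r_i$ is constant on $T$.

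Let $B$ be a $D$-set with $F\subseteq B\subseteq F\cup T$. For small $\eta$, the vector $(C-\eta1_B)/(1-\eta)$ lies in $\mathcal K$. So some distribution with marginals $C$ gives $B$ positive probability, and (6) shows $\det(W_\infty)_B\ne0$. The embeddings of $T$ are orthogonal to those of $F$, so they span exactly $d$ dimensions. ∎

## C Proof of the closed form

**Set-up.** Choose the coordinates defining $H$ as a function of $(W_0)_F$. Then $H$ has i.i.d. Gaussian entries, and we may take their variance to be 1.

List the features in $F$ first. For $d$-sets $B\subseteq T$, the minor $\det(W_0)_{F\cup B}$ is a fixed nonzero multiple of $\det H_B$. The minors of $U$ factor in the same way. So Theorem 2(a,b) holds for the superposed block with $H$ in place of $W_0$. In this appendix and the next we may therefore assume $T=\{1,\dots,N\}$, $D=d$ and $W_0=H$.

Let $\pi$ be the law of the random set that includes each $i$ independently with probability $C_i$. We write $\langle f\rangle_\mu$ for an average over sets, and reserve $\mathbb E$ for the Gaussian initialization.

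**Lemma 2.** *There is a nonrandom distribution $\nu$ on $d$-sets with marginals $C$ and $\mathrm{KL}(\nu\|\pi)\le\log(20\sqrt d/3)$.*

*Proof.* We use conditional Poisson sampling. The vector $C$ is in the relative interior of the convex hull of the $d$-sets. So the maximum-entropy distribution with these marginals has the form $\nu(B)\propto\prod_{i\in B}a_i$ with $a_i>0$. Multiply the $a_i$ by a common factor so that the numbers $p_i=a_i/(1+a_i)$ sum to $d$. Then $\nu$ is the product law $\pi'$ with marginals $p_i$, conditioned on $|B|=d$.

Let $q=\pi'(|B|=d)$. Since $\log(\pi/\pi')$ is affine in $1_B$, it has the same average under $\nu$ and $\pi$. Hence
$$\mathrm{KL}(\nu\|\pi)=\mathrm{KL}(\nu\|\pi')-\mathrm{KL}(\pi\|\pi')\le\log(1/q).$$
A sum of independent Bernoulli variables with integer mean has a mode at its mean [Dar64]. Here the variance is at most $d$, so Chebyshev's inequality puts probability at least $3/4$ on at most $4\sqrt d+1$ values. Thus $q\ge3/(20\sqrt d)$. ∎

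**Lemma 3.** *If $W,W'\in\mathbb R^{d\times N}$ have rank $d$ and $\det W_B\det W'_B\ge0$ for all $B$, then*
$$\|P_W-P_{W'}\|_F^2\le2\,\mathrm{KL}(\mu_W\|\mu_{W'}).$$

*Proof.* Let $U=(WW^\top)^{-1/2}W$, and define $U'$ likewise. Let $s_1,\dots,s_d\in[0,1]$ be the singular values of $UU'^\top$. By Cauchy–Binet and the sign condition,
$$\prod_js_j=\det(UU'^\top)=\sum_B\sqrt{\mu_W(B)\mu_{W'}(B)}\ge e^{-\mathrm{KL}(\mu_W\|\mu_{W'})/2}.$$
The last step is Jensen's inequality. Finally, $\|P_W-P_{W'}\|_F^2=2\sum_j(1-s_j^2)\le-4\log\prod_js_j$. ∎

**Gaussian determinants.** Put $\delta_B=\det(H_B)^2/d!$. By Gram–Schmidt, $\delta_B$ is distributed as a product of independent variables $\chi_j^2/j$ for $j=1,\dots,d$. The digamma bound $\log u-\psi(u)\le\frac1{2u}+\frac1{12u^2}$ gives
$$-\mathbb E\log(\chi_j^2/j)\le\frac1j+\frac1{3j^2}.\tag{8}$$
Consequently
$$\mathbb E\delta_B=1,\qquad \mathbb E\delta_B^2=\tfrac12(d+1)(d+2)\le3d^2,\qquad -\mathbb E\log\delta_B\le\log d+1.55.$$

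Among distributions with marginals $C$, the quantity $\mathrm{KL}(\mu\|\mu_0)$ differs by a constant from $\mathrm{KL}(\mu\|\pi)-\langle\log\delta\rangle_\mu$. Comparing $\mu_\infty$ with $\nu$ in Theorem 2(a) gives
$$\mathrm{KL}(\mu_\infty\|\pi)-\langle\log\delta\rangle_{\mu_\infty}\le J:=\mathrm{KL}(\nu\|\pi)-\langle\log\delta\rangle_\nu.\tag{9}$$
Because $\nu$ is nonrandom,
$$\mathbb EJ\le\tfrac32\log d+3.45.\tag{10}$$

**Theorem 3(a).** The volume distribution of $HZ^{1/2}$ is $\widehat\mu(B)=\pi(B)\delta_B/\zeta$, where $\zeta=\sum_{|B|=d}\pi(B)\delta_B$. By (9),
$$\mathrm{KL}(\mu_\infty\|\widehat\mu)\le J+\log\zeta.$$
Since $\mathbb E\zeta\le1$, we have $\mathbb E\log\zeta\le0$. The minors of $W_\infty$ and $HZ^{1/2}$ have matching signs, so Lemma 3 and (10) give the claim. ∎

**Theorem 3(b).** Now $Z$ is scalar, so $\widehat P=P_H$. The inequality follows by applying Lemma 3 in both orders. For the identity we condition on the trained network, following the classical treatment of location families [Pit39].

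Both $\mu_0$ and $\mu_\infty$ have full support. The functions $B\mapsto\xi(B)+\text{const}$ form a closed linear space, so passing to the limit in (5) gives
$$\mu_0(B)=\mu_\infty(B)\,e^{\xi(B)-V(\xi)},\qquad V(\xi)=\log\sum_B\mu_\infty(B)e^{\xi(B)}.$$
The vector $\xi$ is unique if we require $\xi\in\mathbf 1^\perp$. The function $V$ depends only on $P$, and the pair $(P,\xi)$ depends only on the row space of $H$. Since $\mu_\infty$ has equal marginals, $\langle\xi(B)\rangle_{\mu_\infty}=0$. Therefore
$$\mathrm{KL}(\mu_\infty\|\mu_0)+\mathrm{KL}(\mu_0\|\mu_\infty)=\langle\xi(B)\rangle_{\mu_0}=\xi\cdot\nabla V(\xi).\tag{11}$$

We next find the law of $\xi$ given $P$. The span of $d$ independent $\mathcal N(0,\Gamma)$ vectors in $\mathbb R^N$ has density
$$(\det\Gamma)^{-d/2}\det(R\,\Gamma^{-1}R^\top)^{-N/2}$$
relative to the uniform law, where the rows of $R$ are an orthonormal basis of the subspace [Chi90].

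Fix $a\in\mathbf 1^\perp$, and multiply column $i$ of $H$ by $e^{-a_i/2}$. This preserves $P$ and replaces $\xi$ by $\xi-a$. It also changes the row covariance to $\Gamma=\operatorname{diag}(e^{-a_i})$, for which the density above equals $e^{-N(V(\xi+a)-V(\xi))/2}$ by Cauchy–Binet. Hence, for every measurable $f\ge0$,
$$\mathbb Ef(P,\xi-a)=\mathbb E\big[f(P,\xi)\,e^{-N(V(\xi+a)-V(\xi))/2}\big].$$
Substitute $f(P,\xi)=g(P,\xi)e^{NV(\xi+a)/2}$. We find that the law of $(P,\xi)$, weighted by $e^{NV(\xi)/2}$, is invariant under translations of $\xi$. This weighted measure is finite when $\xi$ is restricted to a bounded set, because $V(\xi)\le d\|\xi\|_\infty$. It is therefore the product of a measure in $P$ and Lebesgue measure on $\mathbf 1^\perp$.

So, given $P$, the vector $\xi$ has density proportional to $e^{-NV(\xi)/2}$. The function $V$ has bounded gradient. It grows at least linearly on $\mathbf 1^\perp$, since $V(\xi)\ge\max_B\xi(B)+\min_B\log\mu_\infty(B)$. Integration by parts in $N-1$ dimensions now gives
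$$\tfrac N2\,\mathbb E[\xi\cdot\nabla V(\xi)\mid P]=N-1.$$
Together with (11), this proves the identity. ∎

## D Proof that there is no approximate structure

**Theorem 4(a).** Put $K=\mathrm{KL}(\mu_\infty\|\pi)$. We apply the Gibbs inequality
$$\langle f\rangle_{\mu_\infty}\le K+\log\langle e^f\rangle_\pi$$
twice. First take $f=2\log\delta$ on $d$-sets and $f=-\infty$ elsewhere. With (9) this gives $2K\le2J+K+\log\sum_{|B|=d}\pi(B)\delta_B^2$. By (10) and Jensen's inequality,
$$\mathbb EK\le2\,\mathbb EJ+\log(3d^2)\le5\log d+8.\tag{12}$$

Next fix the trained weights and any partition into groups of size at most $m$. The case $m=1$ is trivial, so let $m\ge2$. For a group $A$, set
$$X_A=|B\cap A|-C(A),\qquad \sigma_A^2=\sum_{i\in A}C_i(1-C_i)\le\frac m4,\qquad I_A=\sum_{i\ne j\in A}P_{ij}^2.$$
Under $\mu_\infty$, equation (7) gives $\langle X_A^2\rangle=\sigma_A^2-I_A$. Under $\pi$ the $X_A$ are independent, with second moments $\sigma_A^2$ and fourth moments at most $3\sigma_A^4+\sigma_A^2$.

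Take $f=-\tau\sum_AX_A^2$ with $\tau>0$. Using $e^{-u}\le1-u+u^2/2$ for $u\geq 0$, and $\log(1+u)\le u$, we obtain
$$\tau\sum_AI_A\le K+\frac{\tau^2}2\Big(\frac{3m}4+1\Big)\Sigma.$$
Optimizing over $\tau$ gives $(\sum_AI_A)^2\le2K(3m/4+1)\Sigma\le3mK\Sigma$. This holds for every partition, so $\phi_m^2\le3mK/\Sigma$. Now use (12). ∎

**Theorem 4(b).** Fix $\eta>0$. Implied constants may depend on $c$ and $\eta$.

*Step 1: a singular value bound.* For a fixed diagonal matrix $R$ and a standard Gaussian vector $g\in\mathbb R^N$, Gordon's inequality [Gor85] states that
$$\mathbb E\,s_{\min}(HR)\ge\mathbb E\|Rg\|-\|R\|\sqrt d.$$
Take $R=\operatorname{diag}(\sqrt{C_i})$. Then $\mathbb E\|Rg\|^2=d$, and $\operatorname{Var}\|Rg\|\le1$ by the Gaussian Poincaré inequality. So the right side is at least $\sqrt{d-1}-\sqrt{cd}$. The function $s_{\min}(HR)$ is 1-Lipschitz in $H$, and $Z\succeq R^2$. By Gaussian concentration, the event
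$$\Omega=\big\{s_{\min}(HZ^{1/2})\ge\tfrac12(1-\sqrt c)\sqrt d\big\}$$
has probability tending to one.

*Step 2: small submatrices of $\widehat P$.* For $d\times N$ matrices of rank $d$,
$$\|P_W-P_{W'}\|=\|(I-P_{W'})P_W\|\le\|W-W'\|/s_{\min}(W).$$
Since $\|Z\|\le c/(1-c)$, the function $H\mapsto a^\top\widehat Pa$ is $O(d^{-1/2})$-Lipschitz on $\Omega$ for every unit vector $a$. Extend it from $\Omega$ to a $[0,1]$-valued function with the same Lipschitz constant. This changes its mean by at most $\Pr(\Omega^c)$. For large $d$, Gaussian concentration gives
$$\Pr\big(\Omega\text{ and }|a^\top(\widehat P-\mathbb E\widehat P)a|>\eta\big)\le2e^{-c'd},$$
where $c'>0$ depends only on $c$ and $\eta$.

Take a $1/4$-net of the unit sphere on each set of $m$ coordinates. Together these nets have at most $\binom Nm9^m=e^{o(d)}$ points. So with probability tending to one,
$$\|(\widehat P-\mathbb E\widehat P)_{AA}\|\le2\eta\quad\text{for all }|A|\le m.$$

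The matrix $\mathbb E\widehat P$ is diagonal by sign symmetry. Since $P_{ii}=C_i$, Theorem 3(a) gives $\sum_i(\mathbb E\widehat P_{ii}-C_i)^2\le3\log d+7$. So the set $X=\{i:\mathbb E\widehat P_{ii}>c+\eta\}$ has $O(\log d)$ elements. If $|A|\le m$ and $A\cap X=\emptyset$, then $\|\widehat P_{AA}\|\le c+3\eta$. Equivalently,
$$\|(\widehat Pu)_A\|^2\le(c+3\eta)\|u\|^2\quad\text{for every }u.\tag{13}$$

*Step 3: the trained neurons.* Let $u_j$ be the rows of $W'_T/\sqrt\lambda$. Then $\sum_ju_ju_j^\top=P$ and $\sum_j\|u_j\|^2=d$. Let $A_j$ be the entries kept in row $j$. Split $u_j=\widehat Pu_j+(I-\widehat P)u_j$ and apply (13):
$$\Big(\sum_j\|(u_j)_{A_j\setminus X}\|^2\Big)^{1/2}\le\sqrt{(c+3\eta)d}+\sqrt{\operatorname{tr}\big((I-\widehat P)P\big)}.$$
The trace equals $\frac12\|P-\widehat P\|_F^2$, which is $o(d)$ in probability by Theorem 3(a). The columns in $X$ contribute at most $|X|=o(d)$. None of these estimates depends on $W'$ or on the sets $A_j$. Taking $\eta=\varepsilon/4$ completes the proof. ∎

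## E Proof of the training time

We use a log-determinant potential, as in [KLLR17, BFG+19], integrated here over the levels of the optimal allocation.

**Set-up.** Almost surely $W_0$ is generic. Fix a nonrandom minimizer $C$ of $\ell$ on the generic $\mathcal K$. By (2) and Theorem 1, $\ell(C)=\min L$. Define $r_i$ by (2), and put $n_i^*=r_iC_i\le v_i$. Then
$$b_i=r_i+\gamma_in_i^*,\qquad \min L=L(0)-2\sum_ib_in_i^*.$$
By Lemma 1, every set $A_u=\{i:r_i>u\}$ is tight. Choose a nonrandom distribution $\nu$ on bases with marginals $C$. For each $B$ in its support, tightness gives $|B\cap A_u|=\rho(A_u)$. So by (4), at every finite time, the embeddings of $B\cap A_u$ form a basis for the span of those of $A_u$.

Let $\Pi_u(t)$ be the orthogonal projection onto that span, and put $\bar S=\int_0^\infty\Pi_u\,du$. The spans are nested, and $\Pi_uw_i=w_i$ for $u<r_i$. Hence
$$\|\bar S\|_F^2=\int_0^\infty2u\,C(A_u)\,du=\sum_ir_in_i^*,\qquad \Delta:=\operatorname{tr}(S\bar S)-\sum_ir_in_i\ge0.$$
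Put $\mathcal Q=\|S-\bar S\|_F^2+\sum_i\gamma_i(n_i-n_i^*)^2\ge0$. Expanding (1) gives
$$L(W)-\min L=2\mathcal Q+4\Delta.\tag{14}$$

**The potential.** Write $G_I=W_I^\top W_I$, with $\det G_\emptyset=1$, and define
$$\Psi=\sum_in_i-\int_0^\infty\big\langle\log\det G_{B\cap A_u}\big\rangle_\nu\,du.$$
By (3), the derivative of $\sum_in_i$ is $\sum_iy_in_i-\|S\|_F^2$. The derivative of $\log\det G_{B\cap A_u}$ is $y(B\cap A_u)-\operatorname{tr}(S\Pi_u)$. Using $y_i=r_i-\gamma_i(n_i-n_i^*)$, we obtain
$$\dot\Psi=\sum_iy_i(n_i-n_i^*)-\|S\|_F^2+\operatorname{tr}(S\bar S)=-\mathcal Q-\Delta.$$
With (14), this gives $L-\min L\le-4\dot\Psi$. Hadamard's inequality bounds the potential below:
$$\Psi\ge\sum_i(n_i-n_i^*\log n_i)\ge\Psi_*:=\sum_i(n_i^*-n_i^*\log n_i^*),$$
where $0\log0=0$. Since the loss is nonincreasing,
$$t\,\big(L(W(t))-\min L\big)\le4\big(\Psi(0)-\Psi_*\big).$$

**The initial value.** For $|I|=s\le D$, the initial determinant $\det G_I$ is $(\alpha/D)^s$ times a product of independent variables $\chi^2_D,\dots,\chi^2_{D-s+1}$. By (8), $\mathbb E\log\chi_j^2\ge\log j-4/3$. Also $D(D-1)\cdots(D-s+1)\ge(D/e)^s$. So $\mathbb E\log\det G_I\ge s(\log\alpha-7/3)$, and
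$$\mathbb E\Psi(0)-\Psi_*\le N\alpha+\sum_in_i^*\Big(\log\frac{n_i^*}\alpha+\frac43\Big).$$
Since $e^{4/3}<4$ and $n_i^*\le v_i$, Theorem 5 follows. ∎

**Sharpness.** Fix $t>1$. Take $D=1$, $N=2$, $k_i=3$, $v_1=1$ and $v_2=1-1/t$. By (4), the ratio $n_2/n_1$ falls by a factor $e$ up to time $t$. With probability $1/2$ it starts above 1, and then $C_2\ge1/(1+e)$ at time $t$. By (2), the excess loss is at least $2(1-v_2^2)C_2\ge2C_2/t$. Its expectation is therefore at least $1/((1+e)t)$.
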